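# Evaluation is never easier than generation for automata and grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naor [19] constructed a class of distributions that can be learned efficiently with an *evaluator*, which approximates the probability of a given string, but not with a *generator*, which produces new strings. His distributions come from circuits that sign messages. We ask whether the same can happen for the classical sources of strings: probabilistic automata, hidden Markov models and probabilistic context-free grammars.

We prove unconditionally that it cannot. For every such source, samples and an approximate evaluator can be turned into a generator in polynomial time. The grammar may be ambiguous, and it is never learned. The generator is a genetic algorithm that exchanges substrings among the samples. Its Markov chain does not mix, yet each single string forgets the samples it came from.

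We also show that the evaluator is needed and that the implication is strict. If learning parity with noise is hard, automata of width four cannot be learned with a generator. This answers a question of Naor. If learning with errors is hard, some class of automata can be learned with a generator but not with an evaluator.

## 1 Introduction

Kearns et al. [12] proposed two goals for a learner who sees samples from an unknown distribution $D$: to compute the probabilities $D(x)$ approximately, or to sample from a distribution close to $D$. They found a class for which only the second goal is feasible. Naor [19] found one for which only the first is. Later work has strengthened the negative side. For instance, Risteski and Vuong [23] construct Ising models whose parameters can be learned although new samples cannot be produced.

Naor's paper ends with a remark on finite automata. Learning them with an evaluator is as hard as the noisy parity problem [12], and he leaves their status for generators open. We put his main question to these objects: *can a class of automata, or of grammars, be easy to evaluate and hard to generate?*

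There are reasons to expect that it can. Automata and grammars are rich enough to carry cryptography [2, 12], and they can print any public key as a fixed prefix. The learned evaluator is an arbitrary circuit that need not resemble a grammar. It scores only complete strings, and it is accurate only on average.

The answer is nevertheless no. Suppose that $D$ is a distribution on strings of length $n$, produced by an automaton or a context-free grammar of polynomial size. Suppose we have an evaluator with Kullback–Leibler error $\kappa$. From polynomially many samples we build a polynomial-time generator whose expected statistical distance from $D$ is at most
$$30\,n\sqrt{\kappa}+\epsilon .$$
The evaluator is used as a black box and need not be normalized. The accuracy required of it does not depend on the size of the grammar. Consequently, every class of such distributions that is learnable with an evaluator is learnable with a generator.

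The closest positive results need stronger access or more structure. Hidden Markov models can be learned from conditional probabilities or conditional samples [10, 16], but either oracle already provides a generator. Multiplicity automata can be learned from exact values and equivalence queries [3]. All these methods rely on low rank between prefixes and suffixes, and that rank is exponential for palindromes. For grammars, learning by substitution is known for restricted subclasses [6]. The reductions of De, Diakonikolas and Servedio [8] and of Kalavasis, Li and Zampetakis [11] assume learning, sampling and counting algorithms for the class. Koehler, Lee and Vuong [14] start a local Markov chain at the data, which works when the chain has few slow modes. An automaton that prints each random bit twice already gives single-site dynamics exponentially many. To our knowledge no polynomial-time conversion was known for hidden Markov models with an approximate evaluator, or for grammars even with an exact one.

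Section 2 explains the idea and its sources. Section 3 gives the definitions and the generator, and Section 4 analyzes it. Section 5 proves the two hardness results for automata stated in the abstract.

## 2 Intuition

Suppose that we could see the derivation trees of $m$ samples. When two trees use the same nonterminal over the same interval, we may exchange the subtrees below it. This preserves the joint probability of the trees and the number of times each rule is used. Now go down the first tree from its root, and at each node exchange subtrees with a random tree that has this node. Each rule of the first tree is then redrawn with its empirical frequency. The result is a fresh sample from the empirical grammar, which is close to $D$. Call this procedure the *sweep*.

We cannot run the sweep, since we do not see the trees. If the grammar is ambiguous, the strings do not even determine them. We therefore exchange *random* intervals between *random* strings, and let the evaluator decide whether to keep each exchange. This chain on $m$-tuples is not irreducible: it conserves the multiset of letters at every position. So there is no mixing theorem to prove.

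What is true of every reversible chain is that relative entropy to the stationary distribution can only decrease. Here it starts at a polynomial value, so after a polynomial time it has almost stopped decreasing. The distribution of the tuple, *given the initial samples*, is then almost invariant under every possible exchange. Hence it is almost invariant under the sweep, which consists of such exchanges. But after the sweep the first string is distributed almost according to $D$. It must therefore have been so already. The trees and the sweep appear only in this argument.

Several ingredients are old. Crossover moves with an acceptance rule are used in evolutionary Monte Carlo [15], and exchanging fragments is a known way to augment text data [1]. Recombination dynamics have been analyzed for product measures [21] and for Ising models at high temperature [5]. The entropy step is the *local stationarity* principle of Liu, Mohanty, Raghavendra, Rajaraman and Wu [17]. Our contribution is the comparison with the sweep on hidden trees, which turns local stationarity of the tuple into closeness of one string to $D$.

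## 3 Tools, Definitions and Constructions

### 3.1 Definitions

Distributions are over $\Sigma^n$, where $|\Sigma|$ is at most polynomial in $n$. We write $d(P,Q)=\frac12\|P-Q\|_1$, and measure the divergence $KL$ with natural logarithms.

A *generator* for a distribution $H$ is a randomized circuit with output distribution $H$. We allow coins with rational biases; replacing them by fair coins costs an exponentially small statistical distance. An *evaluator* for $H$ is a circuit computing $cH(x)$ for some constant $c>0$. The usual definition has $c=1$, and our theorems hold under either convention.

Following [12], a class is *learnable with a generator (evaluator)* if some algorithm does the following for every $D$ in the class. Given samples from $D$, it runs in time polynomial in $n,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a generator (evaluator) for some $H$ with $KL(D\|H)\le\epsilon$.

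One definition covers all our sources. It is a form of sum-product network [20].

**Definition 3.1** *Let $\mathcal S$ be a family of nonempty subsets of $[n]$. An $\mathcal S$-grammar has a finite set of nodes. Each node $A$ has a scope $S(A)\in\mathcal S$ and a probability distribution $p_A$ on its rules. A rule for $A$ has one of two forms:*

1. *$A\to\sigma$, where $\sigma\in\Sigma$ and $S(A)$ is a single position;*
2. *$A\to BC$, where $S(B)$ and $S(C)$ partition $S(A)$.*

*A start node has scope $[n]$. Expanding it by random rules gives a derivation tree. The leaves of the tree spell a string in $\Sigma^n$, its yield. The grammar produces the distribution of the yield. Its size is the total number of rules.*

A derivation tree has $2n-1$ nodes, all with different scopes.

An automaton of width $w$ has $w$ states at each time, and at each step draws a letter and a next state given its current state. This includes hidden Markov models. It is a grammar of size $O(nw^2|\Sigma|)$, with a node of scope $[t,n]$ for each state at time $t$, and a node for each position and letter.

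A probabilistic context-free grammar with $g$ rules in Chomsky normal form, conditioned on length $n$, is a grammar of size at most $gn^3$. Its nodes are pairs of a nonterminal and an interval, and the rule probabilities are conditioned on the length of the interval.

In both cases we can take $\mathcal S$ to be the family of all intervals.

### 3.2 Tools

We use the convexity of $KL$, the data processing inequality, and Pinsker's inequality $\|P-Q\|_1\le\sqrt{2KL(P\|Q)}$; see [7]. We also need the following.

**Marton's inequality [18].** *Let $\nu$ be any distribution, and $\pi$ a product distribution, on a finite set $\Omega^m$. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{m\,KL(\nu\|\pi)/2}$.*

Finally, statistical distance can be converted to divergence. Suppose that $d(D,Q)\le\eta$, and let $Q'=(1-\eta)Q+\eta U$ with $U$ uniform. Then
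$$KL(D\|Q')\le 2\eta\,\bigl(1+\ln(|\Sigma|^n/\eta)\bigr).\tag{1}$$
To see this, drop the terms with $D(x)\le Q'(x)$. To the others apply $u\ln u\le(u-1)(1+\ln u)$ with $u=D(x)/Q'(x)\le|\Sigma|^n/\eta$, and use $d(D,Q')\le2\eta$.

### 3.3 The construction

A *population* is a tuple $X=(x_1,\dots,x_m)$ of strings. A *move* is a triple $\mu=(i,j,S)$ with $i<j$ and $S\in\mathcal S$. The population $X^\mu$ is obtained by exchanging the letters of $x_i$ and $x_j$ at the positions in $S$. Call the two new strings $x_i'$ and $x_j'$.

The generator stores a population $Z$ of samples and an evaluator for $H$. Each time it is called, it does the following.

1. Set $X=Z$, and choose $t$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat $t$ times: choose a uniformly random move $\mu=(i,j,S)$, and replace $X$ by $X^\mu$ with probability
$$\frac{H(x_i')H(x_j')}{H(x_i)H(x_j)+H(x_i')H(x_j')}.$$
3. Output $x_1$.

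The constant $c$ cancels in step 2. Let $Q_Z$ be the output distribution for a fixed $Z$.

**Theorem 3.1** *Let $D$ be produced by an $\mathcal S$-grammar of size at most $s$, let $KL(D\|H)\le\kappa\le1$, and let $0<\epsilon<1$. Put $L=|\mathcal S|$, $B=1+n\ln|\Sigma|$, and*
$$m=\lceil 8ns/\epsilon^2\rceil,\qquad T=\lceil 8L^4m^5B/\epsilon^2\rceil .$$
*Then*
$$\mathbb E_{Z\sim D^m}\;d(Q_Z,D)\le 30\,n\sqrt\kappa+\epsilon .$$

The distance is inside the expectation, so replaying the stored samples would not achieve this. The proof is in Section 4. It gives the answer to our question.

**Theorem 3.2** *Let $\mathcal S_n$ be listable in polynomial time, and let $\mathcal D_n$ be any class of distributions produced by $\mathcal S_n$-grammars of polynomial size. If $\mathcal D_n$ is learnable with an evaluator, then it is learnable with a generator. In particular this holds for every class of polynomial-size automata, hidden Markov models, or context-free grammars as above.*

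**Proof.** Given $\epsilon$ and $\delta$, choose $\eta$ with $1/\eta$ polynomial so that the right side of (1) is at most $\epsilon$. Learn an evaluator with $\kappa=(\eta\delta/(120n))^2$ and failure probability $\delta/2$. Apply Theorem 3.1 to new samples, with accuracy parameter $\eta\delta/4$. The expected distance is at most $\eta\delta/2$, so the distance exceeds $\eta$ with probability at most $\delta/2$. Now mix with the uniform distribution as in (1). □

## 4 A chain that forgets without mixing

Let $\pi=H^m$. As $\kappa$ is finite, $H$ is positive on the support of $D$. The chain therefore starts in the support of $\pi$, and it stays there. All distributions on populations below live on that support.

Let $P_\mu$ be the transition kernel of step 2 for a fixed move $\mu$. It redraws the population from $\pi$ conditioned on the pair $\{X,X^\mu\}$. Let $P$ be the average of $P_\mu$ over the $M=L\binom m2$ moves, so that $\pi P=\pi$. Let $\nu_t$ be the distribution after $t$ steps from a fixed $Z$.

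### 4.1 The chain becomes almost invariant

For a distribution $\nu$ with density $f=\nu/\pi$, define
$$\Delta_\mu(\nu)=\sum_X\min\{\pi(X),\pi(X^\mu)\}\,|f(X)-f(X^\mu)|,\qquad \Delta(\nu)=\sum_\mu\Delta_\mu(\nu).$$
Terms in which the minimum is zero are omitted. The first lemma is the form of local stationarity [17] that we need.

**Lemma 4.1** *For $Z\sim D^m$ and $t$ uniform in $\{0,\dots,T-1\}$, we have $\mathbb E\,\Delta(\nu_t)\le M\sqrt{8mB/T}$.*

**Proof.** For any $\nu$,
$$\nu(X)-\nu P_\mu(X)=\frac{\pi(X)\pi(X^\mu)}{\pi(X)+\pi(X^\mu)}\bigl(f(X)-f(X^\mu)\bigr).$$
The fraction is at least half of $\min\{\pi(X),\pi(X^\mu)\}$. Hence $\Delta_\mu(\nu)\le2\|\nu-\nu P_\mu\|_1$.

The density of $\nu P_\mu$ is constant on each pair $\{X,X^\mu\}$, and $\nu$ and $\nu P_\mu$ give the pair the same mass. Therefore
$$KL(\nu\|\pi)=KL(\nu\|\nu P_\mu)+KL(\nu P_\mu\|\pi).$$
Pinsker's inequality and convexity now give
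$$\frac1M\sum_\mu\Delta_\mu(\nu)^2\le 8\bigl(KL(\nu\|\pi)-KL(\nu P\|\pi)\bigr).$$
Take $\nu=\nu_t$ and sum over $t<T$. The right side telescopes to at most $8KL(\nu_0\|\pi)=8\ln(1/\pi(Z))$. The expectation of $\ln(1/\pi(Z))$ is $m$ times the sum of the entropy of $D$ and $KL(D\|H)$, which is at most $mB$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.2 The sweep

Fix a grammar for $D$. To *lift* a string $x$ with $D(x)>0$, draw a derivation tree conditioned on having yield $x$. If $D(x)=0$, attach a *dummy* tree, which has yield $x$ and no nodes. Lifting the members of a population independently gives a *forest* $\tau=(\tau_1,\dots,\tau_m)$.

We write $\hat\nu$ for the lift of a distribution $\nu$. Thus $\hat D$ is the distribution of derivation trees, and $\hat\pi=\hat H^m$. Lifting preserves both $d$ and $KL$, because the yields can be read off the trees.

For a node $A$ and a rule $\alpha$, let $c_A$ and $c_\alpha$ be the numbers of trees in $\tau$ that use them. Let $w_A$ and $w_\alpha$ be the probabilities that a tree from $\hat D$ uses them. Put
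$$\Gamma(\tau)=\sum_\alpha|c_\alpha/m-w_\alpha| .$$

The *exchange at $S$* acts on a forest as follows. If $\tau_1$ has no node with scope $S$, it does nothing. Otherwise let $A$ be that node. Choose $j$ uniformly among the $c_A$ trees containing $A$, with $j=1$ allowed, and exchange the subtrees rooted at $A$ in $\tau_1$ and $\tau_j$. On the yields this is either the identity or the move $(1,j,S)$.

List $\mathcal S$ as $S_1,\dots,S_L$ in order of nonincreasing size. The *sweep* performs the exchanges at $S_1,\dots,S_L$ in turn.

**Lemma 4.2** *Fix a forest $\tau$ in which $\tau_1$ is not a dummy. After the sweep, the yield of the first tree has a distribution within distance $\Gamma(\tau)$ of $D$.*

**Proof.** Let $\tilde p_A(\alpha)=c_\alpha/c_A$ for the rules $\alpha$ of $A$, and let $\tilde p_A=p_A$ if $c_A=0$. Exchanges conserve all the counts. So when an exchange is made at a node $A$, the new rule of the first tree at $A$ has distribution $\tilde p_A$, whatever happened before.

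The exchange at $S$ affects only nodes whose scopes are subsets of $S$, and no set in the list is a subset of a later one. Hence the node and the rule at a scope are final once that scope has been treated. The sweep thus builds the first tree from the top down, exactly according to the grammar with probabilities $\tilde p$.

Couple this grammar with the true one by drawing in advance a pair of rules for every node. Use an optimal coupling of $p_A$ and $\tilde p_A$, independently for each $A$. The two trees agree unless the draws differ at some node of the true tree. Whether $A$ is in the true tree does not depend on the draws at $A$. So the distance is at most $\sum_A w_A\,d(p_A,\tilde p_A)$.

Finally, $w_\alpha=w_Ap_A(\alpha)$ and $c_\alpha=c_A\tilde p_A(\alpha)$. With sums over the rules of $A$, this gives
$$2w_A\,d(p_A,\tilde p_A)\le\sum_\alpha|w_\alpha-c_\alpha/m|+|c_A/m-w_A|\le2\sum_\alpha|w_\alpha-c_\alpha/m| .$$
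Summing over $A$ proves the lemma. □

### 4.3 Comparing the chain with the sweep

The sweep preserves $\hat D^m$, whereas our chain preserves $H^m$. We correct for this by adding rejections. Let $K_S$ be the kernel that proposes the exchange at $S$, leading from $\tau$ to $\tau'$, and accepts it with probability $\min\{1,\hat\pi(\tau')/\hat\pi(\tau)\}$. The proposal is symmetric, since the same trees contain $A$ before and after it and the same $j$ undoes it. So $K_S$ is reversible with respect to $\hat\pi$.

Put $r(x)=H(x)/D(x)$ on the support of $D$. Suppose that two trees $\tau_i,\tau_j$ with yields $x,y$ exchange their subtrees at $A$, giving yields $x',y'$. The product of their $\hat D$-probabilities is unchanged. The probability of rejection is therefore
$$h_A(\tau_i,\tau_j)=1-\min\Bigl\{1,\frac{r(x')r(y')}{r(x)r(y)}\Bigr\}.$$
Define
$$\Psi_i(\tau)=\sum_{A\in\tau_i}\frac1{c_A}\sum_{j\ne i:\,A\in\tau_j}h_A(\tau_i,\tau_j),\qquad \Phi_i=\mathbf 1[\tau_i\text{ is a dummy}]+\Psi_i+\Gamma .$$
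Note that $\Psi_1(\tau)$ is the sum, over all $S$, of the probability that $K_S$ rejects when started at $\tau$.

**Lemma 4.3** *Let $\nu$ be any distribution on populations, and let $\nu^{(1)}$ be the distribution of its first member. Then*
$$d(\nu^{(1)},D)\le L\,\Delta(\nu)+\mathbb E_{\hat\nu}\,\Phi_1 .$$

**Proof.** The density of $\hat\nu$ with respect to $\hat\pi$ is $f=\nu/\pi$, evaluated at the yields. By reversibility,
$$\hat\nu K_S(\tau)-\hat\nu(\tau)=\sum_{\tau'}\hat\pi(\tau)K_S(\tau,\tau')\bigl(f(\tau')-f(\tau)\bigr).$$
Draw a forest from $\hat\pi$ and apply $K_S$. Let $Y$ and $Y'$ be the populations of yields before and after. The identity shows that $\|\hat\nu K_S-\hat\nu\|_1\le\mathbb E|f(Y')-f(Y)|$.

Both $Y$ and $Y'$ have distribution $\pi$, so
$$\Pr[Y=X,\ Y'=X']\le\min\{\pi(X),\pi(X')\}.$$
Moreover $Y'$ is either $Y$ or $Y^{(1,j,S)}$ for some $j>1$. Hence
$$\|\hat\nu K_S-\hat\nu\|_1\le\sum_{j>1}\Delta_{(1,j,S)}(\nu).$$

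Let $\hat\nu^{[k]}=\hat\nu K_{S_1}\cdots K_{S_k}$. We have
$$\hat\nu^{[k]}-\hat\nu=\sum_{l\le k}(\hat\nu K_{S_l}-\hat\nu)K_{S_{l+1}}\cdots K_{S_k},$$
and kernels do not increase the $L_1$ norm. Therefore
$$d(\hat\nu^{[k]},\hat\nu)\le\Delta(\nu)/2\qquad\text{for all }k.\tag{2}$$

Now start from $\tau\sim\hat\nu$ and apply $K_{S_1},\dots,K_{S_L}$. By (2) and a union bound, some rejection occurs with probability at most $\mathbb E_{\hat\nu}\Psi_1+L\Delta(\nu)/2$. We can couple this process with the sweep so that they agree until the first rejection. By Lemma 4.2, the first yield under $\hat\nu^{[L]}$ is then within $\mathbb E_{\hat\nu}\Phi_1+L\Delta(\nu)/2$ of $D$. By (2) it is also within $\Delta(\nu)/2$ of $\nu^{(1)}$. Since $L+1\le2L$, the lemma follows. □

### 4.4 The error of the evaluator

The term $\mathbb E_{\hat\nu}\Phi_1$ is linear in $\nu$, so we may average over $Z$ before bounding it.

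**Lemma 4.4** *Suppose that $\nu$ is invariant under permutations of the members, and that $KL(\nu\|\pi)\le m\kappa$. Then*
$$\mathbb E_{\hat\nu}\,\Phi_1\le30\,n\sqrt\kappa+\sqrt{2ns/m}.$$

**Proof.** By symmetry we may replace $\Phi_1$ by $\Phi=\frac1m\sum_i\Phi_i$. This is the fraction of dummies, plus $\Gamma$, plus $\frac1m\sum_Ag_A$, where
$$g_A=\frac1{c_A}\sum_{i\ne j:\;A\in\tau_i,\,A\in\tau_j}h_A(\tau_i,\tau_j)$$
and $g_A=0$ if $c_A=0$.

First let the forest be drawn from $\hat D^m$. There are no dummies. Each $c_\alpha$ is binomial and $\sum_\alpha w_\alpha=2n-1$, so
$$\mathbb E\,\Gamma\le\sum_\alpha\sqrt{w_\alpha/m}\le\sqrt{2ns/m}.$$
Let $R_A$ be the mean of $h_A$ over two independent trees from $\hat D$, each conditioned on containing $A$. Conditioning on which trees contain $A$ gives $\mathbb E g_A\le mw_AR_A$.

The ratio in $h_A$ is at least the product of $\min\{r(z),1/r(z)\}$ over the four strings $z=x,y,x',y'$. Hence $h_A$ is at most the sum of the four values $|1-r(z)|$. Given that a tree contains $A$, its subtree at $A$ is independent of the rest. So all four trees are distributed as $\hat D$ conditioned on containing $A$. As every tree has $2n-1$ nodes,
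$$\sum_Aw_AR_A\le4(2n-1)\,\mathbb E_{x\sim D}|1-r(x)|\le8n\|D-H\|_1\le8n\sqrt{2\kappa}.$$

Next, replacing one tree changes $\Phi$ by at most $13n/m$. The fraction of dummies changes by at most $1/m$, and $\Gamma$ by at most $4n/m$. For $g_A$, suppose that a tree containing $A$ joins $c\ge1$ others. The sum $G\le c^2$ in the definition of $g_A$ grows by some $u\in[0,2c]$, so $g_A$ changes by
$$\frac u{c+1}-\frac G{c(c+1)}\in[-1,2].$$
For $c=0$ it does not change. Removing one tree and inserting another thus changes $\frac1m\sum_Ag_A$ by at most $8n/m$.

By Marton's inequality, $\hat\nu$ can be coupled with $\hat H^m$ so that on average at most $m\sqrt{\kappa/2}$ trees differ. By Pinsker's inequality the same holds for $\hat H^m$ and $\hat D^m$. Together,
$$\mathbb E_{\hat\nu}\Phi\le\sqrt{2ns/m}+8n\sqrt{2\kappa}+13n\sqrt{2\kappa},$$
and $21\sqrt2<30$. □

**Proof of Theorem 3.1.** The average of $\nu_t$ over $Z$ is $D^mP^t$. It is invariant under permutations of the members. By data processing, its divergence from $\pi$ is at most $KL(D^m\|\pi)\le m\kappa$. So Lemma 4.4 applies to it.

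Since $Q_Z$ is the average over $t$ of $\nu_t^{(1)}$, Lemmas 4.3, 4.1 and 4.4 give
$$\mathbb E_Z\,d(Q_Z,D)\le LM\sqrt{8mB/T}+30\,n\sqrt\kappa+\sqrt{2ns/m}.$$
We have $M\le Lm^2/2$. By the choice of $T$ and $m$, the first and last terms are each at most $\epsilon/2$. □

## 5 For automata, generation may be hard and evaluation may be harder

Theorem 3.2 would say little about automata if they could all be learned with a generator anyway. We show that they cannot, and then that the converse of the theorem fails.

### 5.1 Generation may be hard

Fix a constant $0<\theta<1/2$. The *learning parity with noise* (LPN) assumption [4] concerns pairs $(u,\langle u,z\rangle+e)$. Here $z\in\mathbb F_2^\lambda$ is a random secret, $u$ is uniform, and $e=1$ with probability $\theta$. It says that polynomially many such pairs are computationally indistinguishable from uniform.

These pairs are themselves produced by an automaton. However, a reduction that does not know $z$ has no evident way to check the output of a generator for them. We add gates that switch parts of the secret off, so that some outputs can be checked. Selecting part of an LPN secret comes from the authentication schemes of Kiltz et al. [13], and the proof is a partitioning argument in the style of Waters [24].

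A member of the class is given by $z_1,\dots,z_\lambda\in\mathbb F_2^\lambda$. It outputs
$$(v_1,a_1,\dots,v_\lambda,a_\lambda,b),\qquad b=\sum_i\langle a_i,z_i\rangle+e .$$
The gates $v_i$ are uniform bits. The block $a_i\in\mathbb F_2^\lambda$ is uniform if $v_i=1$ and zero if $v_i=0$. The automaton remembers only the current gate and the running parity, so its width is four.

Guessing $b$ at random gives distance $1/2-\theta$. Suppose that a polynomial-time learner, given $m$ samples for a uniformly random key, outputs a generator at expected distance at most $1/2-\theta-\gamma$, for a constant $\gamma>0$.

Call a string *fresh* if it meets three conditions:

1. Its blocks with $v_i=0$ are zero, and not all of its blocks are zero.
2. Its number of zero gates is within $\lambda^{2/3}$ of $\lambda/2$.
3. It shares at most $\lambda/3$ zero gates with each training sample.

Let $\varphi$ equal $(-1)^{b+\sum_i\langle a_i,z_i\rangle}$ on fresh strings and $0$ on the others. By Hoeffding's inequality an independent true sample is fresh with probability $1-o(1)$, so on it $\varphi$ has mean $1-2\theta-o(1)$. Since $|\varphi|\le1$, an output $x^*$ of the learned generator satisfies
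$$\mathbb E\,\varphi(x^*)\ge2\gamma-o(1).$$

Let $W$ be the set formed by $k=\lceil2\log_2(m\lambda)\rceil$ independent uniform indices from $[\lambda]$. Call $W$ *suitable* if all gates of $x^*$ in $W$ are zero, while every training sample has a nonzero gate in $W$.

Fix the training samples and a fresh $x^*$. Because $k=O(\log\lambda)$, the first requirement holds with probability $2^{-k}(1\pm o(1))$. The probability that it holds and the second fails is at most $m3^{-k}\le2^{-k}/\lambda$. Both estimates are uniform in what we fixed. So for an independent $W$,
$$\mathbb E\bigl[\varphi(x^*)\,\mathbf 1[W\text{ suitable}]\bigr]\ge2^{-k}(2\gamma-o(1)).\tag{3}$$

We now build a distinguisher for LPN, with input $(u_j,\beta_j)_{j\le m}$. It chooses $W$, uniform vectors $t_1,\dots,t_\lambda\in\mathbb F_2^\lambda$, and uniform gates for $m$ samples. If some sample has no nonzero gate in $W$, it stops with score $0$. Otherwise it draws the blocks of sample $j$ as prescribed, conditioned on $\sum_{i\in W}a_i=u_j$, and sets
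$$b=\sum_i\langle a_i,t_i\rangle+\beta_j .$$
It runs the learner and draws $x^*$ from the resulting generator. If $x^*$ is fresh and $W$ is suitable, the score is $(-1)^{b^*+\sum_i\langle a_i^*,t_i\rangle}$. Otherwise it is $0$. The distinguisher accepts with probability $(1+\text{score})/2$.

Suppose the input is LPN with secret $z$. Then this simulates the real experiment, with $z_i=t_i+z$ for $i\in W$ and $z_i=t_i$ elsewhere. That key is uniform and independent of $W$. When the score is nonzero, the blocks of $x^*$ in $W$ vanish, so the score equals $\varphi(x^*)$. The expected score is thus the left side of (3), which is at least an inverse polynomial.

Suppose instead that the input is uniform. Then the $t_i$ are independent of $W$, the training samples and $x^*$. A fresh string has a nonzero block, so the expected score is $0$. We have proved:

**Theorem 5.1** *Assume LPN with noise rate $\theta$. For every constant $\gamma>0$, no polynomial-time learner finds a generator at expected distance at most $1/2-\theta-\gamma$ from a random member of the class above. In particular, automata of width four are not learnable with a generator.*

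### 5.2 Evaluation may be strictly harder

In the separation of [12], small evaluators do not exist unless $\#P$ has small circuits. An automaton always has a small evaluator, so here the difficulty must lie in finding it. We use Regev's encryption scheme [22], whose ciphertext distribution is statistically close to that of an automaton.

Let $q\ge\lambda$ be a prime of size polynomial in $\lambda$, and let $\ell=\lceil5(\lambda+1)\log_2q\rceil$. Draw $A\in\mathbb Z_q^{\lambda\times\ell}$ and $z\in\mathbb Z_q^\lambda$ uniformly. Independently draw an integer noise vector $e$ that satisfies $\|e\|_1<q/8$ with probability $1-o(1)$. Put $y=A^{\mathsf T}z+e$. The *learning with errors* (LWE) assumption says that $(A,y)$ is computationally indistinguishable from uniform. Standard parameters, such as $q\approx\lambda^3$ with Gaussian noise of width about $\lambda$, meet our requirements.

We use the leftover hash lemma in the following form [9]. Let $C\in\mathbb Z_q^{k\times\ell}$, $\rho\in\{0,1\}^\ell$ and $a\in\mathbb Z_q^k$ be uniform and independent, and let $g$ be a fixed function with at most $N$ values. Then
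$$\mathbb E_C\;d\bigl((C\rho,g(\rho)),\,(a,g(\rho))\bigr)\le\tfrac12\sqrt{Nq^k2^{-\ell}}.$$

Call $(A,z,e)$ *good* if $\|e\|_1<q/8$ and $(A\rho,\langle e,\rho\rangle)$ is within distance $q^{-\lambda}$ of $(a,\langle e,\rho\rangle)$. By the lemma and Markov's inequality, a random key is good with probability $1-o(1)$. For each good key, our class contains the distribution $D$ of
$$\bigl(A,\;y,\;a,\;\langle z,a\rangle+\langle e,\rho\rangle\bigr)$$
over the alphabet $\mathbb Z_q$. An automaton of width $q$ produces it. It prints the fixed prefix $(A,y)$, accumulates $\langle z,a\rangle$ while printing $a$, and adds independent noise at the end.

*Generation is easy.* One sample reveals $(A,y)$, and the string $(A,y,A\rho,\langle y,\rho\rangle)$ is within distance $q^{-\lambda}$ of $D$. If a smaller distance is required, the learner has time to try all $q^\lambda$ vectors $z'$ and test whether $y-A^{\mathsf T}z'$ has $L_1$ norm below $q/8$. Only $z$ passes. For any other passing $z'$, the value $\langle z-z',A\rho\rangle$ would always lie in $(-q/4,q/4)$, although it is nearly uniform. Knowing $z$ and $e$, the learner generates $D$ exactly. By (1), the class is learnable with a generator.

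*Evaluation is hard.* Suppose that a learner finds, with probability at least $0.9$, an evaluator for some $H$ with $\|H-D\|_1\le0.1$. Given a challenge $(A,y)$, run it on strings $(A,y,A\rho,\langle y,\rho\rangle)$, and draw one more such string $x$. Write $x^+$ and $x^-$ for the results of adding and subtracting $\lfloor q/2\rfloor$ in the last letter. Toss a coin to set $\xi=x$ or $\xi=x^+$. Guess that $\xi=x$ exactly when $H(\xi)>H(\xi^-)$.

For a good key we may treat all these strings as samples from $D$, at a cost of $o(1)$. Fix the coin. A wrong guess implies $H(x')\ge H(x)$, where $x'=x^-$ in the first case and $x'=x^+$ in the second. Since $D(x')=0$, this gives
$$D(x)\le|D(x)-H(x)|+|D(x')-H(x')|.$$
The map $x\mapsto x'$ is injective and takes the support of $D$ outside itself. Summing, a wrong guess has probability at most $\|D-H\|_1$. So on an LWE challenge we guess correctly with probability at least $0.8-o(1)$.

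On a uniform challenge, apply the leftover hash lemma with $k=\lambda+1$ and $N=1$. The last $\lambda+1$ letters of $x$ are nearly uniform given $(A,y)$, so we guess correctly with probability $1/2\pm o(1)$. This contradicts the assumption, and we obtain:

**Theorem 5.2** *Assuming LWE, there is a class of automata of polynomial width that is learnable with a generator but not with an evaluator.*

## 6 Open questions and further work

Our generator must be given a polynomial list of sets containing all the scopes. For an automaton that prints its letters in a *secret order* there is no evident list. Can such automata be easy to evaluate and hard to generate? A positive answer would show that hiding one permutation is enough to bring back Naor's separation.

Theorem 3.1 is informative when $\kappa$ is somewhat below $1/n^2$. We do not know whether an evaluator of small constant error always yields a generator of small constant error. We have also made no attempt to reduce $T$, which is far too large for practice.

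The gates are essential to our proof of Theorem 5.1. It leaves open whether the plain noisy parity distribution can be learned with a generator.

## References

[1] J. Andreas, *Good-enough compositional data augmentation*, Proc. ACL, 2020.

[2] D. Angluin and M. Kharitonov, *When won't membership queries help?*, Proc. 23rd STOC, 1991.

[3] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio, *Learning functions represented as multiplicity automata*, J. ACM 47, 2000.

[4] A. Blum, M. Furst, M. Kearns and R. Lipton, *Cryptographic primitives based on hard learning problems*, Proc. CRYPTO, 1993.

[5] P. Caputo and A. Sinclair, *Nonlinear dynamics for the Ising model*, Proc. 56th STOC, 2024.

[6] A. Clark and R. Eyraud, *Polynomial identification in the limit of substitutable context-free languages*, J. Machine Learning Research 8, 2007.

[7] T. M. Cover and J. A. Thomas, **Elements of Information Theory**, Wiley, 1991.

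[8] A. De, I. Diakonikolas and R. Servedio, *Learning from satisfying assignments*, Proc. SODA, 2015.

[9] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, *Fuzzy extractors: how to generate strong keys from biometrics and other noisy data*, SIAM J. Computing 38, 2008.

[10] S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang, *Learning hidden Markov models using conditional samples*, Proc. COLT, 2023.

[11] A. Kalavasis, S. Li and M. Zampetakis, *PAC learning to sample: on computational aspects of language generation*, arXiv:2611.33464, 2026.

[12] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie, *On the learnability of discrete distributions*, Proc. 26th STOC, 1994.

[13] E. Kiltz, K. Pietrzak, D. Cash, A. Jain and D. Venturi, *Efficient authentication from hard learning problems*, Proc. EUROCRYPT, 2011.

[14] F. Koehler, H. Lee and T.-D. Vuong, *Efficiently learning and sampling multimodal distributions with data-based initialization*, Proc. COLT, 2025.

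[15] F. Liang and W. H. Wong, *Evolutionary Monte Carlo: applications to $C_p$ model sampling and change point problem*, Statistica Sinica 10, 2000.

[16] A. Liu and A. Moitra, *Model stealing for any low-rank language model*, Proc. 57th STOC, 2025.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, Proc. 65th FOCS, 2024.

[18] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Information Theory 32, 1986.

[19] M. Naor, *Evaluation may be easier than generation*, Proc. 28th STOC, 1996.

[20] H. Poon and P. Domingos, *Sum-product networks: a new deep architecture*, Proc. UAI, 2011.

[21] Y. Rabani, Y. Rabinovich and A. Sinclair, *A computational view of population genetics*, Proc. 27th STOC, 1995.

[22] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, J. ACM 56, 2009.

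[23] A. Risteski and T.-D. Vuong, *A computational phase transition for learning-to-sample from Ising models*, arXiv:2605.24752, 2026.

[24] B. Waters, *Efficient identity-based encryption without random oracles*, Proc. EUROCRYPT, 2005.
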